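# Exact Noise Thresholds for Sub-quadratic SGD: Applications to Robust and Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) on objectives that grow quadratically near the minimizer and like $|\theta|^k$, $k\in[1,2)$, far from it. We ask for which noise laws *some* stepsize sequence achieves the standard mean squared error rates, and give necessary and sufficient conditions for each problem instance. The last iterate can reach $O(1/n)$ if and only if the noise lies in the Orlicz class $\psi_{2-k}$. On a smooth objective with nonzero leading bias, the averaged iterate with diminishing stepsizes can reach the Cramér–Rao bound if and only if the noise tail is $o(r^{-(6-2k)})$. This exponent increases as the gradient becomes less smooth at the minimizer, and a kink brings back the condition $\psi_{2-k}$. For online quantile regression, the threshold is a weak fourth moment of the covariates when the error density has nonzero slope at the quantile. It is a sub-exponential tail when the density jumps there.

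## 1 Introduction

Robust and quantile regression use losses with bounded derivatives, which limits the influence of an outlying response. It also limits the speed at which an online algorithm recovers from an outlying covariate. The standard algorithm is

$$\theta_{n+1}=\theta_n-\alpha_n\big(\nabla f(\theta_n)+w_n(\theta_n)\big),\tag{1}$$

where the $w_n(\cdot)$ are independent copies of a centered random field $w(\cdot)$. Its output is either $\theta_n$ or the average $\hat\theta_n=n^{-1}\sum_{t<n}\theta_t$.

Zhang, Huo, Chen and Xie [1] analyze (1) when $f$ grows like $|\theta|^k$. Assuming $\psi_{2-k}$ noise, they prove an $O(1/n)$ mean squared error for $\theta_n$. Building on Gadat and Panloup [2], they also obtain the Cramér–Rao bound for $\hat\theta_n$. They regard their noise assumption as minimal, because their Lyapunov function is not integrable without it.

That argument concerns one method of proof. We ask the corresponding question about the algorithm: *if the stepsizes may be chosen with full knowledge of the problem, which noise laws allow these guarantees?* Table 1 gives the answer.

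| Mean squared error guarantee | Earlier sufficient condition | Exact condition on the noise tail (this work) |
|---|---|---|
| $\theta_n$: $O(1/n)$ | $\psi_{2-k}$ [1] | $\psi_{2-k}$ |
| $\theta_n$: $O(n^{-\xi})$, $\frac12<\xi<1$ | $\psi_{2-k}$ [1]; at least ten moments [3] | $O(r^{-2-(2-k)\xi/(1-\xi)})$ |
| $\hat\theta_n$: $O(1/n)$, smooth $f$ | all moments [3] | $O(r^{-(6-2k)})$ |
| $\hat\theta_n$: Cramér–Rao, smooth $f$ | exponential moments [1, 2] | $o(r^{-(6-2k)})$ |
| $\hat\theta_n$: $O(1/n)$, kink in $\nabla f$ | $\psi_{2-k}$ [1] | $\psi_{2-k}$ |

*Table 1. The last three rows concern diminishing stepsizes and a nonvanishing bias (Assumption 4).*

Our contributions are as follows.

- **A Lyapunov Function with a Moving Knot.** We use a piecewise polynomial function whose break point follows the gradient flow. It gives upper bounds at the exact endpoint of each polynomial tail class.
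- **Lower Bounds over All Stepsizes.** We show that accuracy forces the cumulative stepsize to be small, so that one early outlier cannot be forgotten in time. For the last iterate the stepsizes need not be monotone or small.
- **A Polynomial Cost for an Unknown Horizon.** If the horizon $N$ is known, $2+\varepsilon$ moments suffice for the rate $1/N$. If it is not, then for $k=1$ and tail index 5 the best exponent is $3/4$.
- **Robust and Quantile Regression.** We translate the thresholds into exact conditions on the covariates.

### 1.1 Additional Related Work

**Polynomial moments.** For locally strongly convex objectives, Godichon-Baggioni [3, Remark 4.2] obtains the last-iterate rate $n^{-\xi}$ from $2j$ moments when $j\ge5$ and $\xi<j/(j+3)$. For ten moments this gives $\xi<5/8$, while the exact exponent at $k=1$ is $8/9$. The later paper [4] states Cramér–Rao type bounds for stepsizes $n^{-\xi}$ with unbounded stochastic gradients. We have not compared its hypotheses with ours in detail. By Theorem 3, four moments alone cannot give such a bound for any $\xi>1/2$ when $k=1$. Wei et al. [5] treat quantile regression with at least four moments, but their bounds hold in probability and their stepsize depends on the horizon.

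**Lower bounds and bias.** Logarithmic gaps between known and unknown horizons are known for the worst-case last iterate [6, 7]. The conflict between cumulative movement and fresh noise also drives the almost sure lower bounds of [8]. For constant stepsizes, the order $\alpha$ bias is derived in [9] and the order $\sqrt\alpha$ bias at a kink in [10]. We adapt the test-function method of [9] to arbitrary diminishing stepsizes.

**Borrowed tools.** Lower bounds from one large jump are classical; see [11] for Markov chains. Time-indexed Lyapunov functions come from subgeometric ergodicity [12]. The decomposition of the average in Appendix F is the standard one [13, 14].

## 2 Preliminaries

We place the minimizer at $0$, fix $\theta_0\in\mathbb R^d$, and write

$$q=2-k\in(0,1],\qquad D(r)=r^2(1+r)^{-q}.$$

**Assumption 1 (Sub-quadratic Growth).** The function $f$ is $C^1$, and for some $\mu,L>0$ and all $\theta$,

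$$\langle\theta,\nabla f(\theta)\rangle\ge\mu D(|\theta|),\qquad|\nabla f(\theta)|\le L|\theta|(1+|\theta|)^{-q}.$$

This includes the objectives of [1] and does not require convexity.

**Assumption 2 (Noise Envelope).** There are a random variable $W\ge1$ with $\mathbb EW^2<\infty$ and a constant $K\ge1$ such that, for all $\theta$,

$$\mathbb P(|w(\theta)|>r)\le\mathbb P(W>r)\quad(r\ge0),\qquad\mathbb P(|w(\theta)|>r)\ge K^{-1}\mathbb P(W>Kr)\quad(r\ge K).$$

Any additive noise with finite variance qualifies, with $W=\max(1,|w|)$. The second inequality is used only for necessity. If $W$ is unbounded, it implies

$$\sigma^2:=\inf_\theta\mathbb E|w(\theta)|^2>0.\tag{2}$$

We write $W\in\psi_q$ if $\mathbb Ee^{cW^q}<\infty$ for some $c>0$. **Assumptions 1 and 2 hold throughout.** The next two concern only the average. Let $S(\theta)=\mathbb E[w(\theta)w(\theta)^\top]$.

**Assumption 3 (Local Smoothness, $\beta\in(0,1]$).** For a symmetric matrix $H$, we have $\nabla f(\theta)=H\theta+O(|\theta|^{1+\beta})$ as $\theta\to0$. Also, $S$ is continuous at $0$.

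**Assumption 4 (Nonvanishing Bias, $\beta\in[0,1]$).** For some vectors $v,v'$, the function $g(\theta)=\langle v,\nabla f(\theta)\rangle-\langle v',\theta\rangle$ satisfies the following.

1. If $\beta<1$, then $g(\theta)\ge c|\theta|^{1+\beta}$ near $0$ for some $c>0$.
2. If $\beta=1$, then $H=\nabla^2f(0)$ exists, $S$ is continuous at $0$, and $g(\theta)=\theta^\top M\theta+o(|\theta|^2)$. Here $M$ is symmetric and $\operatorname{tr}(M\Sigma)>0$, where $H\Sigma+\Sigma H=S(0)$.

Assumption 1 gives $H\succeq\mu I$. For $f\in C^3$, the trace condition says that the leading bias coefficient in [1, Corollary 1] is nonzero. The case $\beta=0$ describes a kink in $\nabla f$.

**Definition 1.** A *schedule* is a deterministic sequence $\alpha_n\ge0$ with $\alpha_0>0$. It may depend on $f$, on the noise law and on $\theta_0$. It is *diminishing* if it is positive, nonincreasing and tends to $0$.

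The average is *rate-optimal* if $\mathbb E|\hat\theta_n|^2=O(1/n)$. It is *efficient* if, with $\Sigma^*=H^{-1}S(0)H^{-1}$,

$$\sqrt n\,\hat\theta_n\Rightarrow\mathcal N(0,\Sigma^*)\quad\text{and}\quad n\,\mathbb E|\hat\theta_n|^2\to\operatorname{tr}\Sigma^*.$$

Efficiency is our meaning of reaching the Cramér–Rao bound.

### 2.1 Notations

We set $T_n=\sum_{t<n}\alpha_t$, $r_n=|\theta_n|$, $u_n=\mathbb Er_n^2$, $Z_n=n\hat\theta_n$ and $w_n=w_n(\theta_n)$. The history up to $\theta_n$ is $\mathcal F_n$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$ and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$.

Positive constants $c,C$ may change between lines. They may depend on the instance, on fixed exponents and on the schedule. In Propositions 1 and 2 and Theorem 2 they do not depend on the schedule.

## 3 Challenges and a Lyapunov Function with a Moving Knot

### 3.1 Limitations of Prior Work and Challenges

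The following heuristic explains the thresholds. Gradient flow needs time of order $r^q$ to return from distance $r$. An initial jump larger than $r\approx T_n^{1/q}$ is therefore still present at time $n$, and it contributes about $r^2\,\mathbb P(W>r)$ to the error.

Accuracy, however, limits $T_n$. A last-iterate error of $1/n$ suggests $T_n\lesssim\log n$, which leads to $\psi_q$. For the average, a bias of order $T_n/n$ suggests $T_n\lesssim\sqrt n$, which leads to the exponent $2+2q=6-2k$.

There are two difficulties. The limits on $T_n$ must be proved for irregular schedules, without any prior control of high moments. Also, a matching upper bound cannot use the exponential Lyapunov functions of [1, 2], whose expectations are infinite here.

### 3.2 The Lyapunov Function

Fix $p\ge3$. For a knot $R>0$, let $h_R(r)=\min(1,r/R)^p$ and

$$V_R(r)=\int_0^ru\,h_R(u)\,du=\begin{cases}\dfrac{r^{p+2}}{(p+2)R^p},&r\le R,\\[2mm]\dfrac{r^2}2-\dfrac{pR^2}{2(p+2)},&r>R.\end{cases}$$

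We write $V_R(\theta)=V_R(|\theta|)$. The next lemma follows by direct calculation.

**Lemma 1.**

1. $r^2h_R(r)/(p+2)\le V_R(r)\le r^2h_R(r)/2$.
2. The gradient $\nabla V_R(\theta)=h_R(|\theta|)\theta$ is $(p+1)h_R(r)$-Lipschitz on the ball of radius $r$.
3. $-R\,\partial_RV_R(r)=p\,V_R(r\wedge R)$.

The noise will enter through $Q(u)=\mathbb E[W^2h_u(W)]$, which decreases to $0$ as $u\to\infty$.

### 3.3 Pivot Results

The first two results give the upper bounds.

**Proposition 1.** There are $\bar\alpha\in(0,1]$ and $c_p,C>0$ such that, for all $\theta$, all $R>0$ and all $0<\alpha\le\bar\alpha$,

$$\mathbb EV_R\big(\theta-\alpha(\nabla f(\theta)+w(\theta))\big)\le V_R(\theta)-c_p\alpha\,h_R(|\theta|)D(|\theta|)+C\alpha^2Q(R/\sqrt\alpha).$$

We use the negative term to move the knot. Put $\nu=2c_p/p$, and let $R(\rho,z)$ solve

$$\partial_zR=\nu R(1+R)^{-q},\qquad R(\rho,0)=\rho.\tag{3}$$

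**Proposition 2.** Let $0<\alpha_t\le\bar\alpha$, $\rho>0$ and $R_t=R(\rho,T_n-T_t)$. For $m\le n$,

$$\mathbb E[V_\rho(\theta_n)\mid\mathcal F_m]\le V_{R_m}(\theta_m)+C\sum_{t=m}^{n-1}\alpha_t^2\,Q(R_{t+1}/\sqrt{\alpha_t}).$$

The next two give the lower bounds.

**Proposition 3.** For every schedule there is $C$ such that, for $n\ge2$ and $\rho\ge C(1+T_n)^{1/q}$,

$$\rho^2\,\mathbb P(W>C\rho)\le C\min\big\{u_n,\ \mathbb E[|\hat\theta_n|^2;r_1>\rho]\big\}.$$

**Proposition 4.** Let $W$ be unbounded.

1. Every schedule with $u_n\to0$ satisfies $T_n\le C(1+\sum_{t\le n}u_t)$.
2. Under Assumption 4, every diminishing schedule with a rate-optimal average satisfies $\alpha_n=O(n^{-1/(1+\beta)})$.

The proofs are in Appendices A–C.

## 4 Main Results

### 4.1 The Last Iterate

**Theorem 1 (Unknown Horizon).**

1. A schedule with $\mathbb E|\theta_n|^2=O(1/n)$ exists if and only if $W\in\psi_{2-k}$.
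2. For $\xi\in(1/2,1)$, a schedule with $\mathbb E|\theta_n|^2=O(n^{-\xi})$ exists if and only if
$$\mathbb P(W>r)=O\big(r^{-2-(2-k)\xi/(1-\xi)}\big).$$

The sufficiency in part 1 is due to [1, Theorem 2]. Theorem 1 shows that the noise assumption of [1] is necessary for the rate $1/n$, and that polynomial tails suffice for every slower power. If $\mathbb P(W>r)\asymp r^{-\gamma}$ with $\gamma>4-k$, the best exponent is $(\gamma-2)/(\gamma-k)$.

The loss comes from requiring one schedule to work for all $n$.

**Theorem 2 (Known Horizon).** Suppose $\mathbb P(W>r)=O(r^{-2-s})$ for some $s>0$. There is $C$ such that, for every $N\ge1$, some schedule gives $\mathbb E|\theta_N|^2\le C/N$.

### 4.2 The Averaged Iterate

**Theorem 3 (Power Stepsizes).** Let Assumption 3 hold. Take $\alpha_n=\iota(n+\kappa)^{-\xi}$ with $\iota,\kappa>0$, $1/(1+\beta)<\xi<1$ and $\alpha_0$ small enough. Put $\gamma=2+(2-k)/(1-\xi)$. The average is rate-optimal if and only if $\mathbb P(W>r)=O(r^{-\gamma})$. It is efficient if and only if $\mathbb P(W>r)=o(r^{-\gamma})$.

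The necessity does not require a small $\alpha_0$. For $k=1$, the choice $\xi=3/4$ recommended in [2] has threshold $\gamma=6$. Our main theorem optimizes over schedules.

**Theorem 4 (All Diminishing Stepsizes).**

1. Let Assumptions 3 and 4 hold with the same $\beta\in(0,1]$, and put
$$\gamma_\beta=2+(2-k)(1+1/\beta).$$
Some diminishing schedule makes the average rate-optimal if and only if $\mathbb P(W>r)=O(r^{-\gamma_\beta})$. Some diminishing schedule makes it efficient if and only if $\mathbb P(W>r)=o(r^{-\gamma_\beta})$.
2. Let Assumption 4 hold with $\beta=0$. Some diminishing schedule makes the average rate-optimal if and only if $W\in\psi_{2-k}$.

Sufficiency does not use Assumption 4, and necessity does not use the remainder bound in Assumption 3.

The central limit theorem for the average needs essentially only a finite variance [13]. Theorems 3 and 4 determine when its variance also describes the risk. The proofs of this section are in Appendices D–F.

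## 5 Application to Online Robust Regression

### 5.1 Model Setup

Let $y=x^\top\theta^*+\zeta$ with $\mathbb Ex=0$ and $\mathbb Exx^\top=I$. The variable $\zeta$ combines error and corruption. It is independent of $x$ and is not almost surely constant. The update is

$$\theta_{n+1}=\theta_n+\alpha_nl'(y_n-x_n^\top\theta_n)x_n.$$

As in [1], $l'$ is bounded, Lipschitz and nondecreasing, with $l'(0)=0$. Its slope is at least $\mu_l>0$ on $[-\Delta_l,\Delta_l]$, and $\mathbb P(|\zeta|<\Delta_l)>0$. We translate so that $\theta^*=0$, and put $G(u)=\mathbb E[l'(\zeta)-l'(\zeta-u)]$.

### 5.2 Main Results for Online Robust Regression

**Corollary 1.** Theorems 1 and 2 hold with $k=1$ and with $|x|$ in place of $W$.

Suppose also that $G$ is $C^2$ near $0$. If $r^4\,\mathbb P(|x|>r)\to0$, some diminishing schedule makes the average efficient. The converse holds if $G''(0)\ne0$, $\mathbb E|x|^3<\infty$ and $\mathbb E[|x|^2x]\ne0$.

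## 6 Application to Online Quantile Regression

### 6.1 Model Setup

Let $y=x^\top\theta^*+\epsilon$, again with $\theta^*=0$. The matrix $\mathbb Exx^\top$ is finite and positive definite, and the first coordinate of $x$ is an intercept equal to $1$. The error $\epsilon$ is independent of $x$. Its distribution function $F$ is Lipschitz, with $F(0)=\tau\in(0,1)$ and $|F(u)-\tau|\ge c|u|$ near $0$. The update is

$$\theta_{n+1}=\theta_n-\alpha_n\big(\mathbf 1\{y_n\le x_n^\top\theta_n\}-\tau\big)x_n.$$

### 6.2 Main Results for Online Quantile Regression

**Corollary 2.** Theorems 1 and 2 hold with $k=1$ and with $|x|$ in place of $W$. So do the equivalences of Theorem 4 if, for some $\beta\in[0,1]$ and $p_1\ne0$,

$$F(u)=\tau+p_0u+p_1|u|^{1+\beta}+o(|u|^{1+\beta})\qquad(u\to0).$$

In particular:

1. If the error density has a nonzero derivative at $0$, some diminishing schedule makes the average efficient if and only if $r^4\,\mathbb P(|x|>r)\to0$.
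2. If the density has a jump at $0$, some diminishing schedule makes the average rate-optimal if and only if $|x|$ is sub-exponential.

For example, take Student covariates in part 1. With more than four degrees of freedom, efficiency is attainable. With exactly four, the rate $1/n$ is attainable but efficiency is not. With fewer than four, neither is.

The model of [1] allows discontinuous densities and assumes sub-exponential covariates. Part 2 shows that the first feature makes the second necessary, even after averaging.

## 7 Conclusion

We have determined the noise tails under which sub-quadratic SGD achieves its standard mean squared error guarantees. The thresholds depend on the growth of $f$ at infinity and, for the average, on its smoothness at the minimizer. They concern the recursion (1) with deterministic stepsizes, and do not apply to clipped or projected variants.

Two cases remain open. When symmetry removes the bias, our conditions for the average are still sufficient, but we do not know the exact threshold. We have also not characterized last-iterate exponents $\xi\le1/2$.

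## References

1. Y. Zhang, D. Huo, Y. Chen and Q. Xie. A piecewise Lyapunov analysis of sub-quadratic SGD: Applications to robust and quantile regression. arXiv:2504.08178, 2025.
2. S. Gadat and F. Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Process. Appl.*, 2023.
3. A. Godichon-Baggioni. $L^p$ and almost sure rates of convergence of averaged stochastic gradient algorithms: Locally strongly convex objective. *ESAIM Probab. Stat.*, 2019. Numbering as in arXiv:1609.05479.
4. A. Godichon-Baggioni. Convergence in quadratic mean of averaged stochastic gradient algorithms without strong convexity nor bounded gradient. arXiv:2107.12058, 2021.
5. Z. Wei, J. Li, L. Wang and W. B. Wu. Finite-sample distribution theory and efficient large-scale inference for online quantile regression. arXiv:2610.05869, 2026.
6. P. Jain, D. Nagaraj and P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
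7. G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
8. W. Ou, A. Paudice and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.
9. A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
10. Y. Zhang, D. Huo, Y. Chen and Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.
11. S. Jarner and R. Tweedie. Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. *Bernoulli*, 2003.
12. R. Douc, G. Fort, E. Moulines and P. Soulier. Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.*, 2004.
13. B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
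14. M. Pelletier. Asymptotic almost sure efficiency of averaged stochastic algorithms. *SIAM J. Control Optim.*, 2000.

## A Proof of Propositions 1 and 2

**Proposition 1.** Let $r=|\theta|$ and $y=\theta-\alpha\nabla f(\theta)$. For $\alpha\le\mu/L^2$, Assumption 1 gives

$$|y|^2\le r^2-\mu\alpha D(r).\tag{4}$$

For $\mu\alpha\le3/4$, the right side is at least $r^2/4$. As a function of $r^2$, $V_R$ has derivative $h_R(r)/2$. Hence, with $c_p=2^{-p-2}\mu$,

$$V_R(y)\le V_R(r)-2c_p\alpha\,h_R(r)D(r).$$

Lemma 1(2), the centering of $w$, and the bound $h_R(a+b)\le2^p(h_R(a)+h_R(b))$ give

$$\mathbb EV_R(y-\alpha w(\theta))\le V_R(y)+C_1\alpha^2\big(h_R(r)+\mathbb E[W^2h_R(\alpha W)]\big).$$

If $c_pD(r)\ge C_1\alpha$, half of the negative term absorbs $C_1\alpha^2h_R(r)$. Otherwise, for small $\bar\alpha$, we have $r\le C\sqrt\alpha$ and so $h_R(r)\le Ch_R(\sqrt\alpha)$. Since $W\ge1\ge\alpha$, both $h_R(\sqrt\alpha)$ and $\mathbb E[W^2h_R(\alpha W)]$ are at most $Q(R/\sqrt\alpha)$. ∎

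**Proposition 2.** By (3) and Lemma 1,

$$V_{R_{t+1}}(r)-V_{R_t}(r)=p\nu\int_{T_n-T_{t+1}}^{T_n-T_t}\frac{V_R(r\wedge R)}{(1+R)^q}\,dz\le\frac{p\nu}2\,\alpha_th_{R_{t+1}}(r)D(r).$$

Here $R=R(\rho,z)\ge R_{t+1}$, and we used $(r\wedge R)^2(1+R)^{-q}\le D(r\wedge R)\le D(r)$. The right side cancels the negative term of Proposition 1 with knot $R_{t+1}$. Sum over $t$. ∎

## B Proof of Proposition 3

**Lemma 2.** Let $K_0=4(L+\mathbb EW)$ and $m\le n$. On the event $r_m^q\ge K_0\max(1,T_n-T_m)$,

$$\mathbb P\Big(\max_{m\le t\le n}|\theta_t-\theta_m|\le r_m/2\ \Big|\ \mathcal F_m\Big)\ge\frac12.$$

*Proof.* Put $z=T_n-T_m$. By Markov's inequality, $\sum_{t=m}^{n-1}\alpha_t|w_t|\le2z\,\mathbb EW$ with conditional probability at least $1/2$. Work on this event and use induction on $t$. While the iterates stay in the stated ball, $|\nabla f|\le2Lr_m^{1-q}$. Since $r_m\ge1$, the next iterate is within $2(L+\mathbb EW)z\,r_m^{1-q}\le r_m/2$ of $\theta_m$. ∎

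Apply Lemma 2 with $m=1$, taking $\rho\ge4|\theta_0|$. On $\{r_1>\rho\}$, with conditional probability at least $1/2$,

$$r_n\ge\rho/2\quad\text{and}\quad|Z_n|\ge(n-1)\rho/2-|\theta_0|\ge n\rho/8.$$

For large $\rho$, Assumption 2 gives

$$\mathbb P(r_1>\rho)\ge\mathbb P(|w_0|>2\rho/\alpha_0)\ge K^{-1}\mathbb P(W>2K\rho/\alpha_0).$$

These bounds prove Proposition 3. ∎

## C Proof of Proposition 4

### C.1 The Last Iterate

By (2), $u_{t+1}\ge\sigma^2\alpha_t^2$, so $\alpha_t\to0$. Also $u_t>0$ for all $t\ge1$, because $\alpha_0>0$ and a zero step leaves $u_t$ unchanged. Choose $m\ge1$ with $L\alpha_t\le1/2$ for $t\ge m$. For such $t$,

$$u_{t+1}\ge(1-L\alpha_t)^2u_t+\sigma^2\alpha_t^2\ge e^{-4L\alpha_t}u_t+\sigma^2\alpha_t^2.$$

The arithmetic–geometric mean inequality and $1-a\le-\log a$ give

$$8L\alpha_t-\frac{16L^2}{\sigma^2}u_{t+1}\le\frac{\sigma^2\alpha_t^2}{u_{t+1}}\le1-e^{-4L\alpha_t}\frac{u_t}{u_{t+1}}\le4L\alpha_t+\log\frac{u_{t+1}}{u_t}.$$

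Sum over $m\le t<n$. The logarithms telescope to a quantity bounded above, which proves part 1. ∎

### C.2 The Average

Let $\xi=1/(1+\beta)$, and suppose that $n^\xi\alpha_n$ is unbounded. Let $n\to\infty$ through the record times of this sequence. Put $\alpha=\alpha_n$ and $m=\lceil n/2\rceil$. Then

$$\alpha\le\alpha_t\le2\alpha\quad(m\le t\le n),\qquad n\alpha^{1+\beta}\to\infty,\qquad n\alpha\to\infty.$$

Unlabelled sums below run over $m\le t<n$. By hypothesis, $\|Z_j\|_2\le C\sqrt n$ for $j\le2n$.

**Step 1: consequences of rate-optimality.** Fix $t\in[m,n]$. Let $\ell=\lfloor1/(6L\alpha)\rfloor$, which is at most $n$ for large $n$, and let $\Delta=\max_{i\le\ell}\|\theta_{t+i}-\theta_t\|_2$. By (1) and the orthogonality of the noise terms,

$$\Delta\le\tfrac13(\|\theta_t\|_2+\Delta)+C\sqrt\alpha.$$

Therefore

$$C\sqrt n\ge\|Z_{t+\ell}-Z_t\|_2\ge\ell(\|\theta_t\|_2-\Delta)\ge\ell\big(\tfrac12\|\theta_t\|_2-C\sqrt\alpha\big),$$

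and so $u_t\le Cn\alpha^2$. For any real sequence $a_t$, summation by parts gives

$$\Big|\sum\frac{a_t-a_{t+1}}{\alpha_t}\Big|\le\frac2\alpha\max_{m\le t\le n}|a_t|.\tag{5}$$

Apply (5) to $a_t=\langle v,\mathbb E\theta_t\rangle$, and use $|\sum\mathbb E\theta_t|\le C\sqrt n$. Then apply (5) to $a_t=u_t$, and use (4). This yields

$$\sum\mathbb Eg(\theta_t)\le C\sqrt n,\qquad\sum\mathbb ED(r_t)\le Cn\alpha.\tag{6}$$

We will contradict the first bound.

**Step 2: the case $\beta<1$.** Let $\chi$ be smooth and compactly supported, with $\chi(y)=|y|^2$ for $|y|\le2$. Put $Y_t=\theta_t/\sqrt\alpha$.

The gradient step moves $Y_t$ by at most $2L\alpha|Y_t|$, so it changes $\chi$ by at most $C\alpha\min(|Y_t|^2,1)$. The noise step subtracts the centered vector $X=\alpha_tw_t/\sqrt\alpha$. Its conditional mean effect on $\chi$ is always at least $-C\alpha$. If $|Y_t|\le1/2$, that effect is at least

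$$\mathbb E[|X|^2\mid\mathcal F_t]-C\,\mathbb E[|X|^2;|X|>1\mid\mathcal F_t]\ge\sigma^2\alpha-o(\alpha),$$

uniformly by Assumption 2. Thus, for large $n$,

$$\mathbb E\chi(Y_{t+1})-\mathbb E\chi(Y_t)\ge\alpha\big(\sigma^2/2-C\,\mathbb E\min(|Y_t|^2,1)\big).$$

Since $\chi$ is bounded and $n\alpha\to\infty$, summing gives $\sum\mathbb E\min(|Y_t|^2,1)\ge cn$.

Assumptions 1 and 4 imply $g(\theta)\ge c\min(|\theta|,1)^{1+\beta}-CD(|\theta|)$ for all $\theta$. Hence

$$\sum\mathbb Eg(\theta_t)\ge cn\alpha^{(1+\beta)/2}-Cn\alpha.$$

The right side divided by $\sqrt n$ tends to infinity, contradicting (6).

**Step 3: the case $\beta=1$.** Now $n\alpha^2\to\infty$. Fix $z\ge1$ and put $\ell=\lfloor z/(2\alpha)\rfloor$, which is at most $n$ for large $n$. For $t\in[m,n]$, Lemma 2 gives

$$Cn\ge\mathbb E|Z_{t+\ell}-Z_t|^2\ge\tfrac18\ell^2\,\mathbb E[r_t^2;r_t^q\ge K_0z].$$

Thus $u_t\le(K_0z)^{2/q}+Cn\alpha^2/z^2$, with $C$ independent of $z$. Since $z$ is arbitrary, $\max_{m\le t\le n}u_t=o(n\alpha^2)$.

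Use Proposition 1 with a fixed knot $\delta>0$, and apply (5) to $a_t=\mathbb EV_\delta(\theta_t)\le u_t$. Since $Q(\delta/\sqrt{2\alpha})\to0$,

$$\sum\mathbb E[D(r_t);r_t\ge\delta]=o(n\alpha).\tag{7}$$

Let $A$ be the symmetric solution of $AH+HA=M$. The function $g(\theta)-2\langle A\theta,\nabla f(\theta)\rangle$ is $o(|\theta|^2)$ at $0$ and $O(D(|\theta|))$ everywhere. By (6) and (7), its expectations at $\theta_t$ sum to $o(n\alpha)$.

With $a_t=\mathbb E\,\theta_t^\top A\theta_t$, the recursion gives

$$2\,\mathbb E\langle A\theta_t,\nabla f(\theta_t)\rangle=\frac{a_t-a_{t+1}}{\alpha_t}+\alpha_t\,\mathbb E\big[\nabla f(\theta_t)^\top A\nabla f(\theta_t)\big]+\alpha_t\,\mathbb E\operatorname{tr}(AS(\theta_t)).$$

The first terms on the right sum to $o(n\alpha)$ by (5). The second terms sum to $O(n\alpha^2)$ by (6). For the third terms, note that $S$ is bounded and continuous at $0$, and that (6) gives $\sum\mathbb P(r_t\ge\delta)=o(n)$ for each $\delta>0$. Therefore

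$$\sum\mathbb Eg(\theta_t)=\operatorname{tr}(AS(0))\sum\alpha_t+o(n\alpha).$$

Finally, $\operatorname{tr}(AS(0))=\operatorname{tr}(M\Sigma)>0$ and $n\alpha/\sqrt n\to\infty$. This contradicts (6). ∎

## D Proof of Theorem 1

### D.1 Preliminary Estimates

By (3), $\partial_z\log R\ge\nu/2$ when $R\le1$, and $\partial_zR^q\ge q\nu/2$ when $R\ge1$. Hence

$$R(\rho,z)\ge\min(1,\rho e^{\nu z/2}),\qquad R(\rho,z)^q\ge\frac{q\nu z}4\quad\text{if }z\ge\frac4\nu\log^+\frac1\rho.\tag{8}$$

In Proposition 2 we have $R_t\le e^\nu R_{t+1}$. For $s>q$, comparison with an integral therefore gives

$$\sum_{t<n}\alpha_tR_{t+1}^{-s}\le C\int_\rho^\infty R^{-s-1}(1+R)^q\,dR\le C\rho^{-s}(1+\rho)^q.\tag{9}$$

If $\mathbb P(W>r)=O(r^{-2-s})$ and $p>s>0$, integrating the tail gives

$$Q(u)=\mathbb E[W^2;W>u]+u^{-p}\,\mathbb E[W^{p+2};W\le u]\le Cu^{-s}.\tag{10}$$

Thus $\eta_n=\sup_{u>\log(n+1)}u^sQ(u)$ is positive, finite and nonincreasing. If the tail is $o(r^{-2-s})$, the same calculation gives $\eta_n\to0$.

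Call a diminishing schedule *regular* if $\alpha_0\le\bar\alpha$ and, for some $\xi'<1$ and all $n\ge1$,

$$\alpha_n\le C\alpha_{2n},\qquad cn^{-\xi'}\le\alpha_n\le Cn^{-1/2}.$$

**Lemma 3.** Suppose $\mathbb P(W>r)=O(r^{-2-s})$ with $s>q$, and take $p=s+3$. For a regular schedule, put $e_n=\eta_n(n\alpha_n)^{-s/q}$. For all large $n$ and all $\rho\ge\sqrt{\alpha_n}$,

$$\mathbb E[r_n^2;r_n\ge\rho]\le C\alpha_n^{1+s/2}\rho^{-s}(1+\rho)^q+Ce_n.$$

In particular, $u_n\le C(\alpha_n+e_n)$.

*Proof.* The left side is at most $(p+2)\,\mathbb EV_\rho(\theta_n)$. Apply Proposition 2 from time $0$. By (9) and (10), the terms with $t\ge\lceil n/2\rceil$ give the first term of the bound.

For $t\le\lceil n/2\rceil$, we have $T_n-T_t\ge n\alpha_n/3$, which grows polynomially. For large $n$, (8) then gives

$$R_t\ge\bar R:=c(n\alpha_n)^{1/q}>\log(n+1).$$

The remaining terms therefore sum to at most $C\eta_n\bar R^{-s}\sum_t\alpha_t^{2+s/2}\le Ce_n$. Since $W\ge1$, also $V_{R_0}(\theta_0)\le C\bar R^{-p}\le CQ(\bar R)\le Ce_n$. ∎

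### D.2 Main Proof

**Necessity.** Suppose $u_n=O(n^{-\xi})$ with $\xi\in(1/2,1]$. A bounded $W$ satisfies every tail condition, so assume that $W$ is unbounded.

If $\xi<1$, Proposition 4(1) gives $T_n=O(n^{1-\xi})$. Apply Proposition 3 with $\rho_n=C'n^{(1-\xi)/q}$ and $C'$ large. Then

$$\mathbb P(W>C\rho_n)\le C\rho_n^{-2-q\xi/(1-\xi)}.$$

If $\xi=1$, then $T_n=O(\log n)$. The choice $\rho_n=C'(\log n)^{1/q}$ gives $\mathbb P(W>C\rho_n)\le C/n\le Ce^{-c\rho_n^q}$.

In both cases $\rho_{n+1}/\rho_n$ is bounded, so the tail bound extends to all large radii.

**Sufficiency for $\xi<1$.** Apply Lemma 3 with $s=q\xi/(1-\xi)>q$ and $\alpha_n=\bar\alpha(n+1)^{-\xi}$. Both $\alpha_n$ and $e_n$ are $O(n^{-\xi})$.

**Sufficiency for $\xi=1$.** We give a short version of the argument of [1] under our assumptions. Put $b(\theta)=(1+|\theta|^2)^{1/2}$ and $U=e^{b^q}-e$. Then

$$c|\theta|^2\le U\le Ce^{b^q}|\theta|^2/b^2,\qquad\|\nabla^2U\|\le Ce^{b^q}.$$

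Let $y=\theta-\alpha\nabla f(\theta)$. By (4) and concavity, $b(y)^q\le b(\theta)^q-c\alpha|\theta|^2/b(\theta)^2$. Hence $U(y)\le(1-c\alpha)U(\theta)$. Since $b(y+z)^q\le b(y)^q+|z|^q$, Taylor's formula gives

$$\mathbb EU(y-\alpha w(\theta))\le U(y)+C\alpha^2(U(y)+e)\,\mathbb E[W^2e^{(\alpha W)^q}].$$

If $W\in\psi_q$ and the steps are small, it follows that

$$\mathbb EU(\theta_{n+1})\le(1-c'\alpha_n)\,\mathbb EU(\theta_n)+C\alpha_n^2.$$

Take $\alpha_n=2/(c'(n+\kappa))$ with $\kappa$ large. Induction gives $\mathbb EU(\theta_n)\le C/(n+\kappa)$. ∎

## E Proof of Theorem 2

It suffices to treat large $N$. Put $\varepsilon=s/(4+s)$, and fix $p>\max(3,s,q/\varepsilon)$. Choose $\iota$ so that $\lambda=\nu\iota/2$ satisfies $\lambda s=2+s/2$. Set

$$j_t=N^{1-\varepsilon}+(t-\lfloor N/2\rfloor)^+,\qquad\alpha_t=\iota/j_t.$$

Apply Proposition 2 with $n=N$ and $\rho=N^{-1/2}$. Since $T_N-T_t\ge\iota\log(N/(2j_t))$, the first bound in (8) gives

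$$R_{t+1}^{-s}\le1+CN^{s/2}(j_t/N)^{\lambda s}.$$

We have $(1-\varepsilon)(2+s/2)=2$. By (10), each of the $N$ noise terms is therefore at most

$$C\alpha_t^{2+s/2}R_{t+1}^{-s}\le CN^{-2}.$$

Also $T_N\ge cN^\varepsilon$, so the second bound in (8) gives $V_{R_0}(\theta_0)\le CN^{-p\varepsilon/q}\le C/N$. Thus

$$u_N\le\rho^2+(p+2)\,\mathbb EV_\rho(\theta_N)\le C/N.\qquad∎$$

## F Proof of Theorems 3 and 4

### F.1 A Criterion for the Average

**Lemma 4.** In the setting of Lemma 3, let $s\ge2q$ and let Assumption 3 hold. Put $\delta_n=n\alpha_n^{1+\beta}+ne_n$. If $\delta_n$ is bounded, the average is rate-optimal. If $\delta_n\to0$, it is efficient.

*Proof.* Since $e_n\le C/n\le C\alpha_n$, Lemma 3 gives $u_n\le C\alpha_n$. By (1),

$$HZ_n=-\sum_{t<n}w_t+\sum_{t<n}\frac{\theta_t-\theta_{t+1}}{\alpha_t}-\sum_{t<n}\big(\nabla f(\theta_t)-H\theta_t\big).\tag{11}$$

We have $S(\theta_t)\to S(0)$ in $L^1$, and Assumption 2 gives the Lindeberg condition. By the martingale central limit theorem, the first sum divided by $\sqrt n$ converges in law to $\mathcal N(0,S(0))$. Its second moments converge as well.

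By summation by parts, the second sum has $L^2$ norm at most

$$C\alpha_n^{-1/2}+C\sum_{1\le t<n}\sqrt{\alpha_t}\,(\alpha_t^{-1}-\alpha_{t-1}^{-1})\le C\alpha_n^{-1/2}=o(\sqrt n).$$

The terms of the third sum are bounded by $C\phi(r_t)$, where $\phi(r)=\min(r^{1+\beta},r)$. We will show that

$$\mathbb E\Big(\sum_{t=m}^{2m-1}\phi(r_t)\Big)^2\le Cm\delta_m+o(m).\tag{12}$$

Minkowski's inequality over dyadic blocks then bounds the third sum in $L^2$ by $O(\sqrt n)$, or by $o(\sqrt n)$ if $\delta_n\to0$. This gives both claims.

To prove (12), let $m$ be large, and put $\alpha=\alpha_m$ and $\Lambda=m\alpha$. For $m\le t\le j<2m$, write $h_{t,j}=h_{R(\sqrt\alpha,\,T_j-T_t)}(r_t)$. Proposition 2, (9) and (10) give

$$\mathbb E[r_j^2\mid\mathcal F_t]\le C\alpha+Cr_t^2h_{t,j}.$$

The map $u\mapsto\phi(\sqrt u)$ is increasing, concave and subadditive. Hence

$$\mathbb E[\phi(r_j)\mid\mathcal F_t]\le C\alpha^{(1+\beta)/2}+Cr_th_{t,j}^{1/2}.$$

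Since $T_j-T_t\ge c\alpha(j-t)$ and $p/2>q$,

$$\sum_{j=t}^{2m-1}h_{t,j}^{1/2}\le1+\frac C\alpha\int_{\sqrt\alpha}^\infty\min\Big(1,\frac{r_t}R\Big)^{p/2}(1+R)^q\,\frac{dR}R\le\frac C\alpha(\log m+r_t^q).$$

This sum is also at most $m=\Lambda/\alpha$. Expand the square in (12), condition on the earlier index, and use $\mathbb E\phi(r_t)\le C\alpha^{(1+\beta)/2}$. The left side of (12) is then at most

$$Cm^2\alpha^{1+\beta}+\frac C\alpha\sum_{t=m}^{2m-1}\mathbb E[r_t^2\,\omega(r_t)],\qquad\omega(r)=\min(r^\beta,1)\min(\Lambda,\log m+r^q).$$

Write $\mathbb E[r_t^2\omega(r_t)]=\int\mathbb E[r_t^2;r_t\ge\rho]\,d\omega(\rho)$, and split the integral at $\alpha^{1/4}$ and at $1$. Use $u_t\le C\alpha$ on the first piece and Lemma 3 on the other two. This gives

$$\mathbb E[r_t^2\omega(r_t)]\le C\alpha(\alpha^{\beta/4}+\alpha^{s/4})\log m+C\alpha^{1+s/2}\int_1^{\Lambda^{1/q}}\rho^{2q-s-1}d\rho+C\Lambda e_m.$$

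Because $s\ge2q$, the integral is $O(\log m)$. The right side is thus $o(\alpha)+C\Lambda e_m$, which proves (12). ∎

### F.2 Main Proof

**Necessity.** Assume that $W$ is unbounded. In Theorem 3 we have $T_n=O(n^{1-\xi})$. In Theorem 4(1), Proposition 4(2) gives the same bound with $\xi=1/(1+\beta)$. Proposition 3 with $\rho_n=C'n^{(1-\xi)/q}$ yields

$$\rho_n^{2+q/(1-\xi)}\,\mathbb P(W>C\rho_n)\le C\,\mathbb E[n|\hat\theta_n|^2;r_1>\rho_n].$$

Rate-optimality makes the right side bounded. Efficiency makes $n|\hat\theta_n|^2$ uniformly integrable, and then the right side tends to $0$. These bounds extend to all radii as in Appendix D.2.

For Theorem 4(2), Proposition 4(2) gives $T_n=O(\log n)$. Proposition 3 with $\rho_n=C'(\log n)^{1/q}$ then gives $W\in\psi_q$.

**Sufficiency.** Let $s=q/(1-\xi)\ge2q$. For Theorem 3, we have $\delta_n\le C\eta_n+o(1)$, so Lemma 4 applies.

For Theorem 4(1), take $\xi=1/(1+\beta)$, so that $2+s=\gamma_\beta$. The schedule $\bar\alpha(n+1)^{-\xi}$ has bounded $\delta_n$. Under the little-$o$ condition, take instead $\alpha_n=\varepsilon_n(n+1)^{-\xi}$, where

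$$\varepsilon_n=c\max_{j\le n}\ \eta_j^{q/(2s)}\Big(\frac{j+1}{n+1}\Big)^{(1-\xi)/2}.$$

The sequence $\varepsilon_n$ is nonincreasing and tends to $0$, while $(n+1)^{(1-\xi)/2}\varepsilon_n$ is nondecreasing. For small $c$ the schedule is therefore regular. Moreover,

$$\delta_n\le C\big(\varepsilon_n^{1+\beta}+\eta_n\varepsilon_n^{-s/q}\big)\le C\big(\varepsilon_n^{1+\beta}+\sqrt{\eta_n}\big)\to0.$$

For Theorem 4(2), use the diminishing schedule from Theorem 1(1). It gives $\|Z_n\|_2\le\sum_{t<n}\sqrt{u_t}\le C\sqrt n$. ∎

## G Proof of Corollaries 1 and 2

For quantile regression, put $G=F-\tau$. In both models $\nabla f(\theta)=\mathbb E[G(x^\top\theta)x]$, where

$$|G(u)|\le C\min(|u|,1),\qquad uG(u)\ge c|u|\min(|u|,1).$$

For robust regression, the lower bound holds near $0$ because $\mathbb P(|\zeta|<\Delta_l)>0$. In both models it extends to all $u$ by monotonicity.

**Verifying Assumption 1.** We have $|\nabla f(\theta)|\le C\min(|\theta|,1)$ and

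$$\langle\theta,\nabla f(\theta)\rangle\ge c|\theta|\min(|\theta|,1)\min_{|e|=1}\mathbb E\big[|x^\top e|\min(|x^\top e|,1)\big].$$

The minimum is positive by compactness and $\mathbb Exx^\top\succ0$. This is Assumption 1 with $k=1$.

**Verifying Assumption 2.** In both models $w(\theta)=Bx-\nabla f(\theta)$ for a bounded scalar $B$. Uniformly in $\theta$, we have $\mathbb P(|B|\ge c\mid x)\ge c$. For quantile regression, this holds because $|B|\ge\min(\tau,1-\tau)$. For robust regression, a nonconstant $\zeta$ satisfies $\inf_u\mathbb P(|\zeta-u|\ge c)>0$ for small $c$. Since $\nabla f$ is bounded, we may take $W=C(1+|x|)$.

**Verifying Assumption 3.** Dominated convergence gives the continuity of $S$ at $0$. For $\beta>0$ it also gives $H=G'(0)\,\mathbb Exx^\top$, where we take $\beta=1$ for robust regression. The bound $|G(u)-G'(0)u|\le C|u|^{1+\beta}$ holds for all $u$. It gives the required remainder whenever $\mathbb E|x|^{2+\beta}<\infty$, which follows from the tail conditions in Theorem 4(1).

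**Verifying Assumption 4.** For quantile regression, take $v=\operatorname{sign}(p_1)(1,0,\dots,0)^\top$ and $v'=\operatorname{sign}(p_1)\,p_0\,\mathbb Ex$. Dominated convergence, using only $\mathbb E|x|^2<\infty$, gives

$$g(\theta)=|p_1|\,\mathbb E|x^\top\theta|^{1+\beta}+o(|\theta|^{1+\beta}).$$

This is at least $c|\theta|^{1+\beta}$ near $0$. For $\beta=1$, both $M=|p_1|\,\mathbb Exx^\top$ and $\Sigma$ are positive definite. A density with unequal one-sided limits $p_\pm$ corresponds to $\beta=0$ and $p_1=(p_+-p_-)/2$.

For robust regression, $\Sigma$ is a positive multiple of $I$. Take $v=G''(0)\,\mathbb E[|x|^2x]$ and $v'=Hv$. Since $\mathbb E|x|^3<\infty$, dominated convergence gives the quadratic expansion with $M=\frac12G''(0)\,\mathbb E[(v^\top x)xx^\top]$. Its trace is $|v|^2/2>0$.

Both corollaries now follow from Theorems 1, 2 and 4. ∎
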